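# Transport duality for i.i.d. losses and robust optimized certainty equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartl, Drapeau and Tangpi expressed the worst-case expectation of a measurable loss, penalized by a transport cost, through an integral against the baseline distribution. We extend their formula to losses depending on $n$ independent draws from the uncertain distribution. This problem is not concave, and a constant Lagrange multiplier can leave a duality gap. We introduce a sequence of dual problems whose multipliers react to the transport costs already incurred. For Wasserstein costs, the dual values converge to the exact value for every Borel loss that is bounded from below and satisfies a growth condition. If the loss is also increasing in real-valued risk factors, the cost need only be Borel. Among costs bounded on compact sets, we characterize those for which all bounded Borel losses are covered. For bounded losses and Wasserstein costs on a cube, we determine the worst-case order of convergence, up to a logarithm in the critical dimension.

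**Keywords:** optimal transport; distribution uncertainty; duality; product measures; optimized certainty equivalent.

## 1 Introduction

This article concerns the computation of risk when several losses share one uncertain distribution. Consider an agent who evaluates a loss with law $\mu$ by the optimized certainty equivalent (OCE) of Ben-Tal and Teboulle [2],
$$\inf_{m\in\mathbb R}\Big(\int l(y-m)\,\mu(dy)+m\Big).$$
If she has only an estimate $\mu_0$ of the law, she may replace the integral by a supremum over all laws, each charged according to its transport cost $d_c(\mu_0,\mu)$. Bartl, Drapeau and Tangpi [1, Theorem 2.4] proved that
$$\sup_{\mu}\Big(\int f\,d\mu-\varphi(d_c(\mu_0,\mu))\Big)=\inf_{\lambda\ge0}\Big(\int\sup_y\big(f(y)-\lambda c(x,y)\big)\,\mu_0(dx)+\varphi^*(\lambda)\Big).\tag{1.1}$$
Here $f$ is measurable and bounded from below, $\varphi$ is a convex penalization, and $c$ is a lower semicontinuous, coercive cost on a closed subset of $\mathbb R^d$. Their finite dimensional formula for the robust OCE follows from this identity.

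Suppose now that the agent holds $n$ contracts whose losses are independent draws from the same uncertain law. She then needs
$$\mathcal R_n(f)=\sup_\mu\Big(\int f\,d\mu^{\otimes n}-\varphi(d_c(\mu_0,\mu))\Big),$$
for instance with $f(y)=l(y_1+\dots+y_n-m)$. The integral is a polynomial in $\mu$, so the concavity behind (1.1) is lost.

Our aim is a duality theorem for $\mathcal R_n$. For $N\ge n$, let $U_Nf(y_1,\dots,y_N)$ be the average of $f(y_{i_1},\dots,y_{i_n})$ over all tuples of distinct indices. Theorem 2.2 states that
$$\mathcal R_n(f)=\inf_{N\ge n}\inf_{\lambda}\int\sup_{y}\Big(U_Nf(y)-\frac1N\sum_{i=1}^N\big(\lambda_i c(x_i,y_i)-\varphi^*(\lambda_i)\big)\Big)\mu_0^{\otimes N}(dx),\tag{1.2}$$
where $\lambda_i$ is a function of the earlier costs $c(x_j,y_j)$, $j<i$. This holds for every Wasserstein cost on a Polish space and every Borel $f$ that is bounded from below and satisfies a growth condition. In particular it covers all bounded Borel $f$. For increasing losses on $\mathbb R^n$, under the same bounds, the cost need only be Borel. For $n=1$, every level $N$ of (1.2) reduces to (1.1).

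The linear problem is well understood. Duality for transport balls was developed by Mohajerin Esfahani and Kuhn [16], Blanchet and Murthy [4], and Gao and Kleywegt [9]. Zhang, Yang and Gao [21] allow measurable costs, Kupper, Nendel and Sgarabottolo [13] treat weak transport, and Jiang [11] treats causal transport.

Less is known about products. Chaouach, Oomen and Boskos [6] obtain duality for independent factors and separable losses. The work closest to ours is that of Kharitenko, Fochesato, Tsiamis, Schmid and Lygeros [12]. For transport balls they introduce the lifting $f\mapsto U_Nf$, and their relaxations amount to (1.2) with a single constant multiplier. They prove that the gap vanishes for concave $f$. It need not vanish otherwise, see Example 2.4. Our theorem removes concavity and, for Wasserstein costs, every continuity assumption on $f$. A related limit theorem of Lacker [14] is discussed in Remark 2.5.

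We also determine the scope of the duality. For costs bounded on compact sets, it holds for all bounded Borel losses and all penalizations exactly when the $c$-transforms obey a one-sided uniform law of large numbers (Theorem 3.1). For bounded losses and $c=|x-y|^p$ on $[0,1]^d$, the worst-case gap at level $N$ has order $N^{-\min(p,2)/d}$ when $d>2\min(p,2)$. For bounded losses that are increasing in real-valued risk factors, it is at most of order $\sqrt{\log\log N/N}$, uniformly in the space, cost, baseline and penalization (Theorem 3.3).

Section 2 states the duality and its consequences for risk measures. Section 3 treats necessity and rates. All proofs are in Section 4, with auxiliary results in the appendix.

## 2 Main results for i.i.d. losses under transport uncertainty

We first fix notation. Let $X$ be a Polish space, $\mathcal M_1(X)$ the set of its Borel probabilities, and $\mu_0\in\mathcal M_1(X)$. We write $\mu(g)=\int g\,d\mu$, and "increasing" is meant in the weak sense. We use the following two notions.

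- A *cost function* is a Borel map $c\colon X\times X\to[0,\infty]$ with $\inf_yc(x,y)=0$ for every $x$.
- A *penalization function* is a convex, increasing, lower semicontinuous map $\varphi\colon[0,\infty]\to[0,\infty]$ with $\varphi(0)=0$, which on $(0,\infty)$ is neither identically $0$ nor identically $\infty$.

Fix such $c$ and $\varphi$. The conjugate $\varphi^*(u)=\sup_{0\le r<\infty}(ur-\varphi(r))$ is convex, increasing and lower semicontinuous on $[0,\infty)$. It tends to $0$ as $u\downarrow0$ and to $\infty$ as $u\to\infty$.

Let $d_c(\mu_0,\mu)$ be the infimum of $\pi(c)$ over all couplings $\pi$ of $\mu_0$ and $\mu$. Then $\alpha(\mu):=\varphi(d_c(\mu_0,\mu))$ is convex, and we define
$$\mathcal R_n(f):=\sup_{\mu:\,\alpha(\mu)<\infty}\big(\mu^{\otimes n}(f)-\alpha(\mu)\big).$$
Suprema over $y$ always range over points for which the costs involved are finite. For Borel $g$ bounded from below, $u>0$ and $\nu\in\mathcal M_1(X)$, put
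$$g^{uc}(x):=\sup_y\big(g(y)-uc(x,y)\big),\qquad\mathcal R^\nu(g):=\inf_{u>0}\big(\nu(g^{uc})+\varphi^*(u)\big),\qquad \mathcal R:=\mathcal R^{\mu_0}.$$
Suprema of this kind are universally measurable [3, Proposition 7.47]. In this notation (1.1) reads $\mathcal R_1=\mathcal R$. Theorem A.1 verifies it under the present assumptions.

A *rule* of length $N$ is a family $\lambda=(\lambda_i)_{i\le N}$ of Borel functions $\lambda_i$ on $[0,\infty)^{i-1}$, with $\lambda_1$ constant, taking values in a compact subset of $\{u>0:\varphi^*(u)<\infty\}$. Denote the set of rules by $\Lambda_N$. For $x,y\in X^N$, write $c_i=c(x_i,y_i)$ and $\lambda_i=\lambda_i(c_1,\dots,c_{i-1})$, and set
$$P_\lambda(x,y):=\frac1N\sum_{i=1}^N\big(\lambda_ic_i-\varphi^*(\lambda_i)\big),\qquad T_\lambda f(x):=\sup_{y\in X^N}\big(U_Nf(y)-P_\lambda(x,y)\big).$$
The dual value at level $N\ge n$ is
$$\mathcal D_N(f):=\inf_{\lambda\in\Lambda_N}\int T_\lambda f\,d\mu_0^{\otimes N}.$$

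Let $\hat\mu_N=\frac1N\sum_i\delta_{x_i}$, and let $E$ denote outer expectation for $x\sim\mu_0^{\otimes N}$. For a uniformly bounded class $\mathcal H$ of universally measurable functions, put
$$\mathcal E_N(\mathcal H):=E\sup_{k\in\mathcal H}\big(\hat\mu_N(k)-\mu_0(k)\big)^+.$$
We call $c$ *regular* for $\mu_0$ if, for every $u>0$,
$$\gamma_N(u):=\mathcal E_N\big(\{g^{uc}: g\colon X\to[0,1]\text{ Borel}\}\big)\longrightarrow0 .$$

**Proposition 2.1.** *The cost is regular for $\mu_0$ in each of the following cases.*

1. *$c=\varrho^p$, where $p>0$ and $\varrho$ is a metric inducing the topology of $X$.*
2. *$X\subseteq\mathbb R^d$ is closed, $c$ is finite and continuous, and $c(x,y)\to\infty$ uniformly as $|x-y|\to\infty$.*
3. *$\mu_0$ is concentrated on a countable set.*

Our growth condition asks for a Borel function $w\colon X\to[0,\infty)$ such that
$$f(y)\le\frac1n\sum_{i=1}^nw(y_i)\quad\text{and}\quad\mu_0(w^{uc})<\infty\ \text{ for every }u>0.\tag{GR}$$
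Every function bounded from above satisfies it. For $c=|x-y|^p$ on $\mathbb R^d$, it holds if $f(y)\le C(1+\sum_i|y_i|^q)$ with $0<q<p$ and $\mu_0$ has a finite $q$-th moment. The integrals defining $\mathcal R_n(f)$ and $\mathcal D_N(f)$ exist whenever $f$ is bounded from below or satisfies (GR).

**Theorem 2.2.** *Let $f\colon X^n\to(-\infty,\infty]$ be Borel and bounded from below. Assume one of the following.*

- **(a)** *The cost is regular for $\mu_0$.*
- **(b)** *$f(y)=\Psi(h(y_1),\dots,h(y_n))$, where $h\colon X\to\mathbb R$ is Borel, and $\Psi$ is Borel and increasing in each variable.*
- **(c)** *$f(y)=\Psi(h(y_1),\dots,h(y_n))$, where $h$ is a Borel map into a compact metric space $K$ and $\Psi\colon K^n\to\mathbb R$ is continuous.*
- **(d)** *$f$ is upper semicontinuous and the sublevel sets of $\alpha$ are weakly compact.*

*Then $\mathcal R_n(f)=\sup_k\inf_{N\ge n}\mathcal D_N(f\wedge k)$. If (GR) holds, then*
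$$\mathcal R_n(f)=\inf_{N\ge n}\mathcal D_N(f)=\lim_{N\to\infty}\mathcal D_N(f).\tag{2.1}$$
*Under (d) and (GR), the lower bound on $f$ is not needed for (2.1). For $n=1$, one has $\mathcal D_N(f)=\mathcal R_1(f)$ for every $N$, without (a)–(d) or (GR).*

The proof rests on the next result, which needs no further assumption on the cost. For bounded $f$, the derivative of $\mu\mapsto\mu^{\otimes n}(f)$ at $\eta\in\mathcal M_1(X)$ is
$$f_\eta(y):=\sum_{i=1}^n\int f(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_n)\,\eta^{\otimes n}(dz).$$

**Theorem 2.3.** *Let $f\colon X^n\to[0,b]$ be Borel, with $b>0$. Then*
$$\mathcal R_n(f)=\sup_{\nu\in\mathcal M_1(X)}\ \inf_{\eta\in\mathcal M_1(X),\,u>0}\Big(\nu^{\otimes n}(f)-\nu(f_\eta)+\mu_0(f_\eta^{uc})+\varphi^*(u)\Big).\tag{2.2}$$
*Moreover, for every $N\ge n$,*
$$0\le\mathcal D_N(f)-\mathcal R_n(f)\le E\sup_{\eta}\big(\mathcal R^{\hat\mu_N}(f_\eta)-\mathcal R(f_\eta)\big)+\frac{6nb}{\sqrt N}.\tag{2.3}$$
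*The upper bound holds for an explicit rule depending only on $N$, $\varphi$ and $nb$.*

For $n=1$ we have $f_\eta=f$, so (2.2) is again (1.1). Inequality (2.3) controls the gap of the nonconcave problem by the sampling error of linear problems. The explicit rule makes optimization over $\Lambda_N$ unnecessary for this bound. The maximization over $y\in X^N$ remains, and we make no claim about its computational complexity.

**Example 2.4.** Let $\mu_0=\delta_0$, $c=|x-y|$, $f(y)=y_1y_2$ and $\varphi=\infty1_{(\delta,\infty]}$ with $0<\delta<1$. On both spaces below, $\mathcal R_2(f)=\delta^2$.

- Let $X=[0,1]$. Testing $y=(0,\dots,0)$ and $y=(1,\dots,1)$ shows that the constant rule $u$ has value at least $\delta u+(1-u)^+\ge\delta$, for every $N$. Thus constant multipliers leave a gap, although (2.1) holds.
- Let $X=[0,\infty)$. Testing $y=(r,\dots,r)$ with $r\to\infty$ gives $\mathcal D_N(f)=\infty$. Thus (GR) cannot simply be omitted from (2.1).

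**Remark 2.5.** For the costs of [1], the function $\alpha$ is lower semicontinuous by Kantorovich duality, and its sublevel sets are tight by coercivity and Markov's inequality. Case (d) therefore applies to all of them.

This case is close to Lacker's extension of Sanov's theorem [14, Theorems 1.1 and 3.1]. For a convex $\alpha$ with compact sublevel sets and a bounded weakly continuous $F$, he obtains $\sup(F-\alpha)$ as a limit of iterated nonlinear expectations, with one-sided versions for semicontinuous $F$. Multipliers depending on the past are implicit in that iteration. Cases (a)–(c) need neither this compactness nor semicontinuity of $f$, and their proof uses a different method.

### 2.1 Optimized certainty equivalents and law-invariant risk measures

Let $h\colon X\to\mathbb R$ be Borel and let $S(y)=h(y_1)+\dots+h(y_n)$ be the aggregate loss. Its robust OCE is
$$\mathcal{OCE}_n(l):=\inf_{m\in\mathbb R}\big(\mathcal R_n(l(S-m))+m\big).$$

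**Corollary 2.6.** *Let $l\colon\mathbb R\to\mathbb R$ be Borel and bounded from below, and let $l(S-m)$ satisfy (GR) for every $m$. If $l$ is increasing or $c$ is regular for $\mu_0$, then*
$$\mathcal{OCE}_n(l)=\inf_{N\ge n}\inf_{\lambda\in\Lambda_N}\inf_{m\in\mathbb R}\Big(\int T_\lambda[l(S-m)]\,d\mu_0^{\otimes N}+m\Big).$$

This covers the average value-at-risk of $y_1+\dots+y_n$ for Wasserstein costs of order $p>1$ on $\mathbb R$, whenever $\mu_0$ has a finite first moment.

Polynomials also approximate general risk functionals. Let $h$ now be a Borel map into a compact metric space $K$, and let $\rho\colon\mathcal M_1(K)\to\mathbb R$ be weakly continuous. Put
$$\rho_N(y):=\rho\Big(\frac1N\sum_{i=1}^N\delta_{h(y_i)}\Big),\qquad\omega_N:=\sup_{\mu\in\mathcal M_1(X)}\big|\mu^{\otimes N}(\rho_N)-\rho(\mu\circ h^{-1})\big|.$$

**Corollary 2.7.** *In this setting $\omega_N\to0$, and for every cost and penalization function,*
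$$\sup_\mu\big(\rho(\mu\circ h^{-1})-\alpha(\mu)\big)=\inf_N\big(\mathcal D_N(\rho_N)+\omega_N\big)=\lim_{N\to\infty}\mathcal D_N(\rho_N).$$

For $K=[0,1]$ this includes every distortion risk measure with a continuous distortion function, concave or not.

## 3 Results on sharpness

### 3.1 Necessity of regularity

**Theorem 3.1.** *Let $c$ be bounded on compact subsets of $X\times X$. The following are equivalent.*

1. *The cost is regular for $\mu_0$.*
2. *$\mathcal R_n(f)=\inf_N\mathcal D_N(f)$ for every $n$, every bounded Borel $f$ and every penalization function.*
3. *The same identity holds for $n=2$, every bounded Borel $f$ and every $\varphi(r)=ur$ with $u>0$.*

**Example 3.2.** Let $\mu_0$ be Lebesgue measure on $X=[0,1]$, and let $c=1_{\{x\ne y\}}$. This cost is admissible in [1]. The indicator $g$ of the sample satisfies $g^c=g$, so $\gamma_N(1)=1$. Hence (2.1) fails for some bounded Borel loss of two variables and some linear $\varphi$. The assumptions of [1] alone therefore do not suffice for (2.1), although (2.2) remains valid.

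### 3.2 Rates of convergence

Write $\operatorname{gap}_N(f):=\mathcal D_N(f)-\mathcal R_n(f)$.

**Theorem 3.3.** *Let $f\colon X^n\to[0,b]$ be Borel and $N\ge\max(n,3)$. Below, $C$ is a universal constant.*

**(i)** *In case (b) of Theorem 2.2,*
$$\operatorname{gap}_N(f)\le Cnb\sqrt{\frac{\log\log N}{N}}.$$

**(ii)** *In case (c), let $K=[0,1]^d$ with the maximum norm, and let $\Psi$ be $\ell b$-Lipschitz in each argument, with $\ell\ge1$. Then*
$$\operatorname{gap}_N(f)\le Cn^{3/2}db\,\frac{\log^2(n\ell N)}{\sqrt N}.$$

**(iii)** *Let $X=[0,1]^d$ and $c=|x-y|^p$ with $p>0$. Put $s=\min(p,2)$ and $r_N=\max(N^{-1/2},N^{-s/d})$. Then $\operatorname{gap}_N(f)\le C'r_N$ if $d\ne2s$, and $\operatorname{gap}_N(f)\le C'r_N\log N$ if $d=2s$. The constant $C'$ depends only on $d$, $p$, $\varphi$ and $nb$.*

**(iv)** *Let $n=2$ and $\varphi(r)=r$. In the setting of (iii), with $\mu_0$ uniform on $[0,1/2]^d$, some bounded Borel $f$ satisfies $\liminf_N\operatorname{gap}_N(f)/r_N>0$. There is also an instance of both (i) and (ii) with $\liminf_N\sqrt N\operatorname{gap}_N(f)>0$.*

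## 4 Proofs

### 4.1 Proofs for Section 2

For $B>0$, let $L:=\sup\{u\ge0:\varphi^*(u)\le B\}$. Then $0<L<\infty$, and $\varphi^*(\kappa L)\le\kappa B$ for $0<\kappa\le1$. If $g\colon X\to[0,B]$ is Borel, then $0\le g^{uc}\le B$, and for every $\nu\in\mathcal M_1(X)$,
$$\inf_{u\in[\kappa L,L]}\big(\nu(g^{uc})+\varphi^*(u)\big)\le\mathcal R^\nu(g)+\kappa B.\tag{4.1}$$
Indeed, the objective at $\kappa L$ is at most $\nu(g^{\kappa Lc})+\kappa B$. At every $u<\kappa L$ and every $u>L$, it is at least $\nu(g^{\kappa Lc})$.

For $0<u\le v$, the identity $g-uc=\frac uv(g-vc)+(1-\frac uv)g$ gives
$$0\le g^{uc}-g^{vc}\le B(1-u/v)\le B\log(v/u).\tag{4.2}$$
We also use that $g\mapsto g^{uc}$ does not increase uniform distances.

Finally, let $f$ have oscillation at most $b$, and let $\nu$ be the empirical measure of $y\in X^N$. Bounding the probability of a repetition among $n$ independent uniform indices gives
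$$|U_Nf(y)-\nu^{\otimes n}(f)|\le b\min\Big(1,\frac{n(n-1)}{2N}\Big)\le\frac{nb}{\sqrt N}.\tag{4.3}$$

**Lemma 4.1.** *If $f$ is Borel and either is bounded from below or satisfies (GR), then $\mathcal R_n(f)\le\mathcal D_N(f)$ for all $N\ge n$.*

*Proof.* Let $\alpha(\mu)<\infty$ and $\lambda\in\Lambda_N$. Choose a coupling $\pi$ with $\pi(c)\le d_c(\mu_0,\mu)+\varepsilon$, and draw the pairs $(x_i,y_i)$ independently from $\pi$. Since $c_i$ is independent of $\lambda_i$, Fenchel's inequality bounds the mean of $P_\lambda$ by $\alpha(\mu)+\varepsilon\max_i\sup\lambda_i$. The mean of $U_Nf(y)$ is $\mu^{\otimes n}(f)$. Integrate $T_\lambda f(x)\ge U_Nf(y)-P_\lambda(x,y)$ and let $\varepsilon\downarrow0$. ∎

The next lemma is a penalized version, on the space of measures, of the multidirectional mean value inequality of Clarke and Ledyaev [7]. We prove it by a Frank–Wolfe iteration, a method used for concave robust problems in [18].

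**Lemma 4.2.** *Let $f\colon X^n\to[0,b]$ be Borel. For every $\nu\in\mathcal M_1(X)$,*
$$\nu^{\otimes n}(f)\le\mathcal R_n(f)+\Delta,\qquad\text{where }\Delta:=\sup_\eta\big(\nu(f_\eta)-\mathcal R(f_\eta)\big).$$

*Proof.* Write $F(\mu)=\mu^{\otimes n}(f)$ and $B=nb$. Then $0\le f_\eta\le B$ and $|\Delta|\le B$. Taylor's formula gives, for probabilities $\eta,\beta$ and $t\in[0,1]$,
$$F((1-t)\eta+t\beta)\ge F(\eta)+t(\beta-\eta)(f_\eta)-2n^2bt^2.$$

Fix $t\in(0,1)$, and set $q=1-t$, $\eta_0=\nu$ and $A_0=0$. Given $\eta_k$, put $g_k=f_{\eta_k}$. By Theorem A.1 there is $\beta_k$ with $\beta_k(g_k)-\alpha(\beta_k)\ge\mathcal R(g_k)-t$. Define
$$\eta_{k+1}=q\eta_k+t\beta_k,\qquad A_{k+1}=qA_k+t\alpha(\beta_k).$$
Unfolding the recursion and using Theorem A.1 again, we obtain
$$\eta_k(g_k)-A_k=q^k\nu(g_k)+\sum_{j<k}tq^{k-1-j}\big(\beta_j(g_k)-\alpha(\beta_j)\big)\le\mathcal R(g_k)+q^k\Delta .$$
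Put $J_k=F(\eta_k)-A_k$ and $C_0=2n^2b+1$. Then
$$J_{k+1}-J_k\ge t\big[\beta_k(g_k)-\alpha(\beta_k)-\eta_k(g_k)+A_k\big]-2n^2bt^2\ge-tq^k\Delta-C_0t^2.$$
Summing over $k<m$ yields
$$F(\nu)\le J_m+(1-q^m)\Delta+C_0mt^2.$$

Consider the probability $\mu=\eta_m-q^m\nu+q^m\beta_0$, which is a mixture of $\beta_0,\dots,\beta_{m-1}$. Since $\alpha$ is convex and $\alpha(\beta_0)\le B+1$, we have $\alpha(\mu)\le A_m+(B+1)q^m$. Also $|F(\mu)-F(\eta_m)|\le Bq^m$. Hence $J_m\le\mathcal R_n(f)+(2B+1)q^m$.

Take $m=\lceil t^{-3/2}\rceil$ and let $t\downarrow0$. Both $q^m$ and $mt^2$ tend to zero, which proves the claim. ∎

The rule constructed next adapts entropically regularized "follow the leader" from online convex optimization, see [17], to unbounded costs.

**Lemma 4.3.** *There is a rule $\lambda\in\Lambda_N$, depending only on $N$, $\varphi$ and $B$, such that for all $c_1,\dots,c_N\in[0,\infty)$ and all $u\in[L/\sqrt N,L]$,*
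$$\sum_{i=1}^N\big(\min(uc_i,B)-\varphi^*(u)\big)\le\sum_{i=1}^N\big(\lambda_ic_i-\varphi^*(\lambda_i)\big)+4B\sqrt N.$$

*Proof.* Divide the multipliers by $L$, multiply the costs by $L/B$, and replace $\varphi^*$ by $\psi(v)=\varphi^*(Lv)/B$. This reduces the claim to $B=L=1$, with $\psi\colon[0,1]\to[0,1]$ convex and continuous.

Put $\kappa=N^{-1/2}$, $I=[\kappa,1]$ and $e(v)=v-v\log v$. On $I$, the function $e$ is nonnegative and increasing, with $e(1)=1$. Starting from $s_0=0$, define
$$H_i(v)=vs_{i-1}-i\psi(v)+\frac{e(v)}\kappa,\qquad\lambda_i=\operatorname*{argmax}_{v\in I}H_i(v),$$
$$a_i=c_i1_{\{\lambda_ic_i\le1\}},\qquad s_i=s_{i-1}+a_i.$$
The maximizer is unique and is an increasing function of $s_{i-1}$. This therefore defines a rule.

The function $H_i(v)+\kappa^{-1}(v\log(v/\lambda_i)-v+\lambda_i)$ is concave and has the same one-sided derivatives as $H_i$ at $\lambda_i$. So it is also maximal on $I$ at $\lambda_i$. Consequently,
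$$\begin{aligned}M_i:=\max_{v\in I}\big(H_i(v)+va_i\big)&\le H_i(\lambda_i)+\sup_{v>0}\Big(va_i-\kappa^{-1}\big(v\log(v/\lambda_i)-v+\lambda_i\big)\Big)\\&=H_i(\lambda_i)+\kappa^{-1}\lambda_i\big(\exp(\kappa a_i)-1\big)\\&\le H_i(\lambda_i)+\lambda_ia_i+\kappa a_i .\end{aligned}$$
The last step uses $\kappa a_i\le\lambda_ia_i\le1$ and $\exp(r)\le1+r+r^2$ on $[0,1]$.

With $M_0=1/\kappa$, we have $H_i(\lambda_i)\le M_{i-1}-\psi(\lambda_i)$. Summing gives, for $u\in I$,
$$us_N-N\psi(u)\le M_N\le\sum_i\big(\lambda_ia_i-\psi(\lambda_i)\big)+\kappa^{-1}+\kappa s_N.$$
In both cases of the definition of $a_i$, one has $\min(uc_i,1)-ua_i\le\lambda_ic_i-\lambda_ia_i$. Adding these inequalities proves the claim with error $\kappa^{-1}+\kappa s_N$.

It remains to bound $s_N$. We show $s_i\le2i+\kappa^{-1}$ by induction. If $s_{i-1}<2i$, this follows from $a_i\le\kappa^{-1}$. Otherwise $H_i(1)-H_i(v)\ge2i(1-v)-i>0$ for $v\in I$ with $v<1/2$. Then $\lambda_i\ge1/2$ and $a_i\le2$, which completes the induction. The error is therefore at most $3\sqrt N+1\le4\sqrt N$. ∎

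*Proof of Theorem 2.3.* Lemma 4.2 gives "$\ge$" in (2.2). The reverse inequality follows from $\mathcal R(f_\eta)-\nu(f_\eta)\ge-\alpha(\nu)$. The lower bound in (2.3) is Lemma 4.1.

For the upper bound, let $B=nb$ and take the rule of Lemma 4.3. Fix $x,y\in X^N$ with finite costs $c_i$, and let $\nu$ be the empirical measure of $y$. Since $f_\eta\le B$ and $f_\eta^{uc}\ge0$,
$$f_\eta(y_i)\le f_\eta^{uc}(x_i)+\min(uc_i,B).$$
Averaging over $i$ and applying Lemma 4.3 gives, for $u\in[L/\sqrt N,L]$,
$$\nu(f_\eta)\le\hat\mu_N(f_\eta^{uc})+\varphi^*(u)+P_\lambda(x,y)+\frac{4B}{\sqrt N}.$$
By (4.1), it follows that $\nu(f_\eta)\le\mathcal R^{\hat\mu_N}(f_\eta)+P_\lambda(x,y)+5B/\sqrt N$ for every $\eta$. Lemma 4.2 and (4.3) now yield
$$U_Nf(y)-P_\lambda(x,y)\le\mathcal R_n(f)+\sup_\eta\big(\mathcal R^{\hat\mu_N}(f_\eta)-\mathcal R(f_\eta)\big)+\frac{6B}{\sqrt N}.$$
Take the supremum over $y$ and integrate over $x$. ∎

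For $0\le f\le b$, $B=nb$ and $0<\kappa\le1$, define
$$\mathcal H_\kappa:=\{f_\eta^{uc}:\eta\in\mathcal M_1(X),\ u\in[\kappa L,L]\}.$$
Combining (2.3) with (4.1) for $\nu=\mu_0$ gives
$$0\le\operatorname{gap}_N(f)\le\mathcal E_N(\mathcal H_\kappa)+\kappa B+\frac{6B}{\sqrt N}.\tag{4.4}$$

*Proof of Theorem 2.2.* If $n=1$, the constant rule $u$ has value $\mu_0(f^{uc})+\varphi^*(u)$. The last assertion thus follows from Theorem A.1 and Lemma 4.1. By the same lemma, (2.1) reduces to $\limsup_N\mathcal D_N(f)\le\mathcal R_n(f)$.

*Step 1: Bounded losses in cases (a)–(c).* After adding a constant, assume $0\le f\le b$. Case (b) follows from Theorem 3.3(i), whose proof below does not use the present theorem.

In the other two cases, fix $\kappa\in(0,1]$. By (4.2), there is a finite set $V\subset[\kappa L,L]$, independent of $N$, with
$$\mathcal E_N(\mathcal H_\kappa)\le\kappa B+\sum_{v\in V}\mathcal E_N\big(\{f_\eta^{vc}:\eta\in\mathcal M_1(X)\}\big).$$
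In case (a), each summand is at most $B\gamma_N(v/B)$ and so tends to zero. In case (c), the family $\{f_\eta\}$ is totally bounded in the uniform norm by the Arzelà–Ascoli theorem. So is $\{f_\eta^{vc}\}$, and each summand tends to zero by the law of large numbers. In both cases (4.4) gives $\limsup_N\operatorname{gap}_N(f)\le2\kappa B$. Let $\kappa\downarrow0$.

*Step 2: Case (d) for losses bounded from above.* No lower bound is assumed in this step. Embed $X$ homeomorphically in a compact metric space $(K,\varrho)$, and set
$$\Psi_k(z)=\max\Big\{-k,\ \sup_{y\in X^n}\Big(f(y)-k\sum_{i=1}^n\varrho(z_i,y_i)\Big)\Big\}.$$
These functions are continuous on $K^n$ and decrease to $f$ on $X^n$. Step 1 and monotonicity of $\mathcal D_N$ give $\limsup_N\mathcal D_N(f)\le\inf_k\mathcal R_n(\Psi_k)$.

For any real $r$ below this infimum, the sets $\{\mu:\mu^{\otimes n}(\Psi_k)-\alpha(\mu)\ge r\}$ are nonempty, compact and nested. At a common point, monotone convergence gives $\mathcal R_n(f)\ge r$. This proves (2.1) in the present case.

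*Step 3: Losses unbounded from above.* Conditions (a)–(d) are preserved under truncation and multiplication by positive constants. For $f$ bounded from below, monotone convergence gives $\mathcal R_n(f)=\sup_k\mathcal R_n(f\wedge k)$. This proves the first assertion.

Now assume (GR). Fix $t\in(0,1/2)$ and $u>0$ with $\varphi^*(u)<\infty$. The set $\Lambda_N$ is convex and $P_\lambda$ is concave in $\lambda$. Hence
$$\mathcal D_N(f)\le(1-t)\mathcal D_N\Big(\frac{f\wedge k}{1-t}\Big)+t\,\mathcal D_N\Big(\frac{(f-k)^+}t\Big).$$
We have $(f-k)^+\le\frac1n\sum_i(w(y_i)-k)^+$. The constant rule $u$ therefore bounds the last term by $\mu_0((w^{tuc}-k)^+)+t\varphi^*(u)$. Let $N\to\infty$, using Steps 1 and 2, and then let $k\to\infty$. We obtain
$$\limsup_N\mathcal D_N(f)\le\sup_{\alpha(\mu)<\infty}\big(\mu^{\otimes n}(f)-(1-t)\alpha(\mu)\big)+t\varphi^*(u).$$
With $F(\mu)=\mu^{\otimes n}(f)$,
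$$F-(1-t)\alpha=(1-2t)(F-\alpha)+t(2F-\alpha)\le(1-2t)\mathcal R_n(f)+t\mathcal R(2w).$$
By (GR), $\mathcal R(2w)$ is finite. Letting $t\downarrow0$ completes the proof. ∎

*Proof of Proposition 2.1.* For $0\le g\le1$ we have $g^{uc}\ge0$, so replacing $uc$ by $1\wedge uc$ does not change the transform. Hence
$$|g^{uc}(x)-g^{uc}(x')|\le\sup_y|1\wedge uc(x,y)-1\wedge uc(x',y)|.$$
In case 1 the right side tends to zero as $x'\to x$, because $r\mapsto1\wedge ur^p$ is uniformly continuous. In case 2 it does so as well: for $x'$ near $x$ both terms equal $1$ outside a compact set of $y$, and $c$ is uniformly continuous on compact sets.

In both cases the transforms are uniformly bounded and equicontinuous. Weak convergence is uniform over such a family, and $\hat\mu_N\to\mu_0$ weakly almost surely [8, Corollary 11.3.4 and Theorem 11.4.1]. The supremum defining $\gamma_N(u)$ is lower semicontinuous in $x$, so dominated convergence applies.

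In case 3, $\hat\mu_N\to\mu_0$ in total variation almost surely, which again gives $\gamma_N(u)\to0$. ∎

*Proof of Corollary 2.6.* Apply case (b) or (a) of Theorem 2.2 to $l(S-m)$, and interchange the infima. ∎

*Proof of Corollary 2.7.* Metrize the compact space $\mathcal M_1(K)$ by $\sum_{k\ge1}2^{-k}|\nu(\phi_k)-\nu'(\phi_k)|$, where $(\phi_k)$ is dense in the unit ball of $C(K)$. The expected distance between any law and its empirical measure is at most $N^{-1/2}$. Since $\rho$ is bounded and uniformly continuous, $\omega_N\to0$.

Let $V$ denote the left side of the asserted formula. Lemma 4.1 gives $V\le\mathcal D_N(\rho_N)+\omega_N$. Conversely, let $b$ be the oscillation of $\rho$ and fix $n\le N$. The definition of $\omega_n$, applied to the empirical measure of $y$, together with (4.3) gives
$$\rho_N(y)\le U_N\rho_n(y)+\omega_n+\frac{nb}{\sqrt N}.$$
Theorem 2.2(c) then yields $\limsup_N\mathcal D_N(\rho_N)\le\mathcal R_n(\rho_n)+\omega_n\le V+2\omega_n$. Let $n\to\infty$. ∎

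### 4.2 Proofs for Section 3

When $\varphi(r)=r$, all rules take values in $(0,1]$, where $\varphi^*$ vanishes. The constant rule $1$ is then optimal, and
$$\mathcal D_N(f)=E[T_1f],\qquad T_1f(x)=\sup_y\Big(U_Nf(y)-\frac1N\sum_ic(x_i,y_i)\Big).\tag{4.5}$$
This value decreases in $N$, because the objective at level $N+1$ is the average of the objectives obtained by deleting one coordinate. We also write
$$\Gamma_N(x):=\sup\{(\hat\mu_N-\mu_0)(g^c):g\colon X\to[0,1]\text{ Borel}\}\in[0,1],$$
so that $\gamma_N(1)=E\Gamma_N$.

*Proof of Theorem 3.1.* Statement 1 implies 2 by Theorem 2.2, and 2 contains 3. Assume 3. If $X$ is countable, Proposition 2.1 applies, so let $X$ be uncountable. After replacing $c$ by $uc$, it suffices to prove $\gamma_N(1)\to0$, using $\varphi(r)=r$.

The idea is to build losses in which a small fraction of the points encodes a test function for the others.

*Step 1: Encoding test functions.* Let $\Theta$ be the disjoint union of the spaces $([0,1]\times X)^k$, $k\ge1$. For $\theta=(a_i,z_i)_{i\le k}$, define
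$$g_\theta(y)=\max_ia_i1_{\{y=z_i\}},\qquad G_\theta=g_\theta-\mu_0(g_\theta^c).$$
Since $g_\theta^c(x)=\max_i(a_i-c(x,z_i))^+$, the map $(\theta,y)\mapsto G_\theta(y)$ is Borel. Each $G_\theta$ is bounded by $1$ in absolute value and has oscillation at most $1$. Integrating $g_\theta(y)\le g_\theta^c(x)+c(x,y)$ against couplings gives
$$\mu(G_\theta)\le\min(1,d_c(\mu_0,\mu)).\tag{4.6}$$
Given a Borel $g\colon X\to[0,1]$ and $y\in X^N$, take $\theta=(g(y_i),y_i)_{i\le N}$. Then $g_\theta\le g$, with equality at every $y_i$. It follows that
$$\Gamma_N(x)\le\sup_{\theta,y}\frac1N\sum_i\big(G_\theta(y_i)-c(x_i,y_i)\big).\tag{4.7}$$

Choose a compact set $A$ with $\mu_0(A)>0$ and a Cantor set $Y\subseteq X$. Let $M$ bound $c$ on $A\times Y$. Fix $0<\varepsilon<\mu_0(A)$ and $J\in\mathbb N$. Split $Y$ into uncountable Borel sets $C_1,\dots,C_J$, and take Borel isomorphisms $\theta_j\colon C_j\to\Theta$. Define
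$$f_j(y,z)=\varepsilon^{-1}1_{C_j}(z)G_{\theta_j(z)}(y)-\varepsilon^{-3}\big(1_{C_j}(y)-\varepsilon\big)\big(1_{C_j}(z)-\varepsilon\big),$$
where the first term is zero for $z\notin C_j$. Then $|f_j|\le2\varepsilon^{-3}$.

*Step 2: The primal values.* Put $t=\mu(C_j)$ and $r=\min(1,d_c(\mu_0,\mu))$. By (4.6),
$$\mu^{\otimes2}(f_j)-d_c(\mu_0,\mu)\le\Big(\frac t\varepsilon-1\Big)r-\frac{(t-\varepsilon)^2}{\varepsilon^3}\le\frac{|t-\varepsilon|}\varepsilon-\frac{(t-\varepsilon)^2}{\varepsilon^3}\le\frac\varepsilon4.$$
Statement 3 and monotonicity in $N$ therefore give $\lim_N\mathcal D_N(f_j)\le\varepsilon/4$.

*Step 3: The dual values.* Let $m=\lceil\varepsilon N\rceil$, and suppose that at least $m$ coordinates of $x$ lie in $A$. Select $m$ such indices. Given $\theta$ and $y$, obtain $y^j$ from $y$ by replacing the selected coordinates with $z_j=\theta_j^{-1}(\theta)$.

Let $\nu_j$ be the empirical measure of $y^j$, and put $e_j=\nu_j(C_j)-\varepsilon\in[0,1]$. As the sets $C_j$ are disjoint, $\sum_je_j\le1+J/N$. The restriction of $\nu_j$ to $C_j$ is $\varepsilon\delta_{z_j}$ plus a positive measure of mass $e_j$. Hence
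$$\nu_j^{\otimes2}(f_j)\ge\nu_j(G_\theta)-\varepsilon^{-1}e_j-\varepsilon^{-3}e_j^2\ge\nu_j(G_\theta)-2\varepsilon^{-3}e_j.$$
The replacement lowers the average of $G_\theta$ by at most $m/N$ and raises the average cost by at most $Mm/N$. By (4.3), $U_Nf_j(y^j)\ge\nu_j^{\otimes2}(f_j)-4\varepsilon^{-3}/N$. Average over $j$, take the supremum over $(\theta,y)$, and use (4.7). This gives
$$\Gamma_N(x)\le\frac1J\sum_{j=1}^JT_1f_j(x)+(1+M)\frac mN+\frac2{\varepsilon^3J}+\frac6{\varepsilon^3N}.$$

The condition on $x$ holds with probability tending to one, and $\Gamma_N$ and $T_1f_j$ are bounded uniformly in $N$. Thus
$$\limsup_N\gamma_N(1)\le\frac\varepsilon4+(1+M)\varepsilon+\frac2{\varepsilon^3J}.$$
Let $J\to\infty$ and then $\varepsilon\downarrow0$. ∎

*Proof of Theorem 3.3.* For (i)–(iii), put $B=nb$ and use (4.4) with $\kappa=N^{-1/2}$. It remains to bound $\mathcal E_N(\mathcal H)$ for $\mathcal H=B^{-1}\mathcal H_\kappa$. The elements of $\mathcal H$ have the form $(f_\eta/B)^{uc}$, with $u\in[\kappa L/B,L/B]$. By (4.2), rounding $u$ upwards to a geometric grid of at most $1+\varepsilon^{-1}\log N$ points lowers such a function by at most $\varepsilon$.

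In (i) and (ii), we may truncate $\Psi$ to $[0,b]$ and then symmetrize it. This changes neither the hypotheses nor the quantities to be estimated.

*(i)* Here $f_\eta/B=\psi\circ h$ for an increasing $\psi\colon\mathbb R\to[0,1]$. Fix $m\in\mathbb N$. With $H_j=\{\psi\ge j/m\}$, the function $\max_{j\le m}\frac jm1_{H_j}$ approximates $\psi$ from below within $1/m$. Round $u$ to a grid point $v$ as above, with $\varepsilon=1/m$. Then
$$\max_{j\le m}k_{j,H_j}\le(\psi\circ h)^{uc}\le\max_{j\le m}k_{j,H_j}+\frac2m,\qquad k_{j,H}:=\Big(\frac jm1_H\circ h\Big)^{vc}.$$

Each $H_j$ is an upper half-line, possibly empty or all of $\mathbb R$. For fixed $j$ and $v$, the function $k_{j,H}$ increases with $H$. Sort the half-lines into $m^3$ groups on each of which $\mu_0(k_{j,H})$ varies by at most $m^{-3}$.

Every nonempty family of upper half-lines has a cofinal increasing sequence and a coinitial decreasing sequence. The pointwise infimum and supremum of $k_{j,H}$ over a group are therefore measurable, and their integrals differ by at most $m^{-3}$. Taking maxima over $j$ gives brackets with values in $[0,1]$ and $L^1(\mu_0)$-size at most $m^{-2}$. Their $L^2(\mu_0)$-size is at most $1/m$. Consequently,
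$$\mathcal N_{[\,]}(3/m)\le(1+m\log N)\,m^{3m},$$
in the notation of the appendix. The integral in (A.2) is then at most $C\sqrt{\log\log N}$, which proves (i).

*(ii)* We use Maurey's sampling argument. Now $f_\eta/B=\psi\circ h$, where $\psi(z)$ is the mean of $\Psi(z,W)/b$ for a random $W\in K^{n-1}$. Given $\varepsilon\le1$, choose an $\varepsilon/(n\ell)$-net $G$ of $K$ with $|G|\le(2n\ell/\varepsilon)^d$. Rounding $W$ to $G^{n-1}$ changes $\psi$ by at most $\varepsilon$.

Draw $m=\lceil\varepsilon^{-2}\log(2|G|)\rceil$ independent copies of the rounded vector. Since $2|G|\exp(-2m\varepsilon^2)<1$, Hoeffding's inequality provides a realization whose sample average is within $\varepsilon$ of its mean at every $z\in G$. By the Lipschitz property, this average is within $4\varepsilon$ of $\psi$ on all of $K$.

There are at most $|G|^{(n-1)m}$ such averages. Including the grid for $u$, we get
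$$\log\mathcal N_\infty(\varepsilon)\le Cnd^2\varepsilon^{-2}\log^2(n\ell N)\qquad\text{for }N^{-1/2}\le\varepsilon\le1.$$
Apply (A.1) with $\theta=N^{-1/2}$.

*(iii)* Constants in this part may depend on $d,p,L,B$. For $0<\sigma\le1$, let $c_\sigma=(|x-y|^2+\sigma^2)^{p/2}$ if $p<2$, and $c_\sigma=c$ otherwise. Then $|c_\sigma-c|\le\sigma^s$, and the first two derivatives of $c_\sigma$ in $x$ are bounded on the cube by $C_1\sigma^{s-2}$.

It follows that, for $0\le g\le1$ and $u\le L/B$, the function $g^{uc_\sigma}+C_2\sigma^{s-2}|\cdot|^2$ is convex. Its uniform norm and Lipschitz constant are at most $C_3\sigma^{s-2}$. By (A.3), these functions have a $\sigma^s$-net of logarithmic cardinality at most $C_4\sigma^{-d}$. Hence $\log\mathcal N_\infty(\varepsilon)\le C_5\varepsilon^{-d/s}$ for the class $\mathcal H$. Apply (A.1) with $\theta=N^{-s/d}$.

This use of semiconvexity, and the translation in the lower bound below, follow ideas from the study of empirical transport costs [10, 15].

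*(iv)* Let $(g_k)$ be uniformly dense in $C(X;[0,1])$. Partition the cube into dense Borel sets $D_1,D_2,\dots$, and define
$$f(y,z)=g_k(y)-\mu_0(g_k^c)\qquad\text{for }z\in D_k.$$
As in (4.6), $\mu^{\otimes2}(f)\le d_c(\mu_0,\mu)$, so $\mathcal R_2(f)\le0$. Restricting $y$ to $D_k^N$ in (4.5) and using continuity gives $T_1f\ge(\hat\mu_N-\mu_0)(g_k^c)$ for every $k$.

For a Borel $g\colon X\to[0,1]$, the function $\tilde g(y)=1\wedge\inf_x(g^c(x)+c(x,y))$ is continuous. It satisfies $g\le\tilde g\le1$ and $\tilde g^c=g^c$. Thus $T_1f\ge\Gamma_N$, and
$$\operatorname{gap}_N(f)\ge\gamma_N(1).$$

We now bound $\gamma_N(1)$ from below. Testing $g=0$ and $g=1_{\{0\}}$, the central limit theorem gives $\liminf_N\sqrt N\gamma_N(1)>0$.

Next, let $\delta(z)$ be the distance from $z$ to $\{x_1,\dots,x_N\}$. By comparing volumes, there is $a_d>0$ such that $\delta\ge a_dN^{-1/d}$ on a set of $\mu_0$-measure at least $1/2$. If $p\le2$, take $g=1_{\{x_1,\dots,x_N\}}$. Then $g^c=(1-\delta^p)^+$, so $\Gamma_N\ge\mu_0(1\wedge\delta^p)$. This is at least a constant times $N^{-p/d}$.

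If $p>2$, choose $0<\tau\le1/2$ with $p\tau^{p-1}\le1/2$. With $e_1$ the first unit vector, put $v=\tau e_1$, $\xi=p\tau^{p-1}e_1$ and $a=\frac p2\tau^{p-2}$. Convexity of $r\mapsto r^{p/2}$ gives
$$|z|^p\ge\tau^p+\xi\cdot(z-v)+a|z-v|^2\qquad(z\in\mathbb R^d).$$
Let $g(y)=\frac12+\xi\cdot y$ at the points $x_i+v\in X$, and $g=0$ elsewhere. Then $0\le g\le1$. The affine function $A(z)=\frac12+\xi\cdot(z+v)-\tau^p$ is at least $1/2$ on $X$, and the displayed inequality yields
$$g^c(x_i)=A(x_i),\qquad g^c\le A-\min(1/2,a\delta^2).$$
Since $A$ does not depend on the sample, $(\hat\mu_N-\mu_0)(A)$ has mean zero. So $\gamma_N(1)$ is at least a constant times $N^{-2/d}$. This proves the first assertion.

For the second, take $X=\{0,1\}$, $\mu_0$ uniform, $c=|x-y|$ and $f(y)=\frac23y_1y_2$. This is an instance of both (i) and (ii), and
$$\mathcal R_2(f)=\max_{0\le t\le1}\Big(\frac23t^2-\Big|t-\frac12\Big|\Big)=\frac16.$$
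Let $V_1$ and $V_2$ be the objectives in (4.5) at $y=x$ and $y=(1,\dots,1)$. Both have mean $1/6$, so $\operatorname{gap}_N(f)\ge\frac12E|V_1-V_2|$. With $Z=\frac1N\sum_ix_i-\frac12$,
$$V_1-V_2=-\frac13Z+\frac23Z^2+O(1/N).$$
The central limit theorem completes the proof. ∎

## A Appendix

The linear duality is known in several forms [1, 4, 11, 21]. For completeness we prove it under our assumptions, by the one-dimensional convexity argument of [21].

**Theorem A.1.** *For every Borel $g\colon X\to(-\infty,\infty]$ bounded from below, $\mathcal R_1(g)=\mathcal R(g)$.*

*Proof.* Lemma 4.1 with $n=N=1$ gives "$\le$". For the converse, assume $g\ge0$ and $V:=\mathcal R_1(g)<\infty$. Let $\Pi$ be the set of probabilities $\pi$ on $X\times X$ with first marginal $\mu_0$ and $\pi(c)<\infty$. We regard $g$ as a function of the second coordinate.

Let $u,\varepsilon>0$ and $k\ge0$. By measurable selection [3, Proposition 7.50], the supremum defining $(g\wedge k)^{uc}$ has a universally measurable $\varepsilon$-maximizer. Along this map $uc\le k+\varepsilon$, so it induces an element of $\Pi$. Taking $k=0$ shows that $\inf_{\pi\in\Pi}\pi(c)=0$. Letting $\varepsilon\downarrow0$ and $k\to\infty$ gives
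$$\mu_0(g^{uc})\le\sup_{\pi\in\Pi}\big(\pi(g)-u\pi(c)\big).$$

For $r>0$, put $v(r)=\sup\{\pi(g):\pi\in\Pi,\ \pi(c)\le r\}$. This function is nonnegative and concave, and $v\le V+\varphi$. It is therefore finite at one point, hence finite and continuous on $(0,\infty)$. Separate its open strict hypograph from the epigraph of $V+\varphi$ over $(0,\infty)$. The separating line cannot be vertical, so there are $a,u_0\in\mathbb R$ with
$$v(r)\le a+u_0r\le V+\varphi(r)\qquad(r>0).$$
As $v\ge0$, we have $u_0\ge0$. The second inequality gives $a+\varphi^*(u_0)\le V$. The first gives $\mu_0(g^{uc})\le a$ for every positive $u\ge u_0$. Take $u=u_0$ if $u_0>0$, and let $u\downarrow0$ otherwise. ∎

We also use three standard entropy estimates. Let $\mathcal H$ be a class of $\mu_0$-measurable functions with values in $[0,1]$. Denote by $\mathcal N_\infty(\varepsilon)$ its covering number in the uniform norm. Denote by $\mathcal N_{[\,]}(\varepsilon)$ the least number of brackets $\{k:k_-\le k\le k_+\}$ with $\|k_+-k_-\|_{L^2(\mu_0)}\le\varepsilon$ needed to cover it.

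Dudley's bound [20, Theorem 5.22] and the bracketing inequality [19, Theorem 2.14.2] give, with a universal constant $C$ and for every $\theta\in(0,1]$,
$$\mathcal E_N(\mathcal H)\le C\theta+\frac C{\sqrt N}\int_\theta^1\sqrt{1+\log\mathcal N_\infty(\varepsilon)}\,d\varepsilon,\tag{A.1}$$
$$\mathcal E_N(\mathcal H)\le\frac C{\sqrt N}\int_0^1\sqrt{1+\log\mathcal N_{[\,]}(\varepsilon)}\,d\varepsilon.\tag{A.2}$$
By Bronshtein's theorem [5], the convex functions on $[0,1]^d$ whose uniform norm and Lipschitz constant are at most $M$ satisfy
$$\log\mathcal N_\infty(\varepsilon)\le C_d(M/\varepsilon)^{d/2}\qquad(0<\varepsilon\le M).\tag{A.3}$$
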